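# Repeated Coalition Announcements and the Hierarchy of Announcement Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logics of quantified announcements describe what agents can bring about by truthful public statements. Two consecutive announcements by a group can be merged into one, and a recent example shows that this fails for coalitions. We show that no bounded number of rounds is enough, however the goal is rewritten. Let $G$ be a coalition that is neither empty nor the set of all agents. There is one epistemic goal $\gamma$ such that, for every $k\ge1$, the property '$G$ can force $\gamma$ in $k$ rounds' is $\Sigma^p_{2k}$-complete on finite models. It cannot be expressed on finite models with fewer than $k$ nested arbitrary, group or coalition quantifiers. We also prove that, for at least two agents, the quantifier alternation hierarchies of arbitrary, group and coalition announcement logic are strict on finite models, even if knowledge operators do not count as alternations. The inexpressibility results need no assumption from complexity theory.

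## 1 Introduction

Suppose that Ann and Bob are witnesses at an inquiry. Each morning both hand in a true statement, and the two statements are read out together. Ann wants certain things to be known, and others to remain unknown, when the inquiry closes. Bob wants to prevent this. Does it matter how many days the inquiry lasts? It seems that it should not, since Bob can keep silent until the last morning. However, Bob may be able to describe a possibility only by its relation to others, as in 'the case where Ann is unsure about the time.' Once Ann has ruled out those others, his description is lost. So Ann can set Bob a deadline: if he wants to say it, he has to say it today.

The effect of a given statement is described by Public Announcement Logic (**PAL**) [16]. Arbitrary Public Announcement Logic (**APAL**) [4] adds a quantifier $\Diamond$ over statements. In Group Announcement Logic (**GAL**) [1], $\langle G\rangle\varphi$ says that the agents in $G$ can achieve $\varphi$ by announcing things they know. In Coalition Announcement Logic (**CAL**) [2], $\langle\![G]\!\rangle\varphi$ says that they can do so whatever the others announce at the same time. An inquiry of $k$ days corresponds to the $k$-fold iteration $\langle\![G]\!\rangle^k\varphi$.

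Galimullin and Alechina [9] combined **GAL** and **CAL**, and proved that $\langle\![G]\!\rangle\varphi$ implies $\langle G\rangle[A\setminus G]\varphi$, where $A$ is the set of all agents. They also stated that two coalition announcements can be replaced by one. They withdrew this statement in [10] and conjectured that it is false. Dolgorukov [8] recently confirmed the conjecture with a five-state model in which $\langle\![G]\!\rangle^2\varphi$ holds and $\langle\![G]\!\rangle\varphi$ does not. This leaves open whether further rounds add anything, and whether rounds can be saved by changing the goal. The comparisons of expressive power in [3, 7] concern different kinds of quantifier, and do not answer these questions.

We answer both. For $\emptyset\ne G\ne A$ we give a fixed epistemic goal $\gamma$ such that checking $\langle\![G]\!\rangle^k\gamma$ on finite models is $\Sigma^p_{2k}$-complete (Corollary 2.9). This refines the PSPACE-completeness of model checking for **CAL** [11]. The main result is that, on finite models, $\langle\![G]\!\rangle^k\gamma$ is not equivalent to any formula of depth less than $2k$ in the union of the three logics (Theorem 2.15). Here a coalition quantifier adds two to the depth, the other quantifiers add one, and knowledge operators and public announcements add nothing. We then show that, for $|A|\ge2$, the alternation hierarchy of each of the three logics is strict on finite models (Theorem 2.18).

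Our models use Dolgorukov's device of a state whose removal makes part of a model symmetric. The loss of distinctions after an announcement is also central to [3, 5]. The lower bounds follow the plan of Matz, Schweikardt and Thomas [14] for monadic second-order logic, in which each block of quantifiers accounts for one exponential. Kuusisto [13] transferred their theorem to modal logic with propositional quantifiers. These results do not apply directly here, since announcement quantifiers bind no variables, their range changes with the model, and they may be interleaved with knowledge operators and public announcements. We deal with these differences by means of communication protocols.

## 2 Repeated Coalition Announcements

### 2.1 Syntax and Semantics

We fix a finite set of agents $A$ with $|A|\ge2$ and a countably infinite set of atoms $P$.

**Definition 2.1** (Language). Formulas are given by
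$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid[\varphi]\varphi\mid\Diamond\varphi\mid\langle G\rangle\varphi\mid\langle\![G]\!\rangle\varphi,$$
where $p\in P$, $i\in A$ and $G\subseteq A$. The last three operators are the *quantifiers*. The logics **APAL**, **GAL** and **CAL** each use one of the three kinds. We write $\widehat K_i$, $\langle\psi\rangle$ and $[G]$ for the duals of $K_i$, $[\psi]$ and $\langle G\rangle$. A formula is *epistemic* if it contains no quantifiers and no public announcements.

A *model* $M=(W,\sim,V)$ consists of a set of states, an equivalence relation $\sim_i$ for each agent, and a valuation. The classes of $\sim_i$ are called *$i$-classes*. We write $M|Z$ for the restriction of $M$ to $Z\subseteq W$, and $[\![\varphi]\!]_M$ for the set of states where $\varphi$ holds.

**Definition 2.2** (Semantics). Atoms, connectives and $K_i$ have their usual meaning. A *$G$-move* of $M$ is a set $[\![\bigwedge_{i\in G}K_i\psi_i]\!]_M$ where all $\psi_i$ are epistemic. The remaining clauses are:

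- $(M,w)\models[\psi]\varphi$ iff $w\in[\![\psi]\!]_M$ implies $(M|[\![\psi]\!]_M,w)\models\varphi$;
- $(M,w)\models\Diamond\varphi$ iff $(M,w)\models\langle\psi\rangle\varphi$ for some epistemic $\psi$;
- $(M,w)\models\langle G\rangle\varphi$ iff $(M|Y,w)\models\varphi$ for some $G$-move $Y\ni w$;
- $(M,w)\models\langle\![G]\!\rangle\varphi$ iff there is a $G$-move $Y\ni w$ such that $(M|(Y\cap Z),w)\models\varphi$ for every $(A\setminus G)$-move $Z\ni w$.

In the last clause both $Y$ and $Z$ are moves of $M$. Note that $\langle\![A]\!\rangle$ has the same meaning as $\langle A\rangle$.

Let $\approx$ be the largest bisimulation on $M$. In a finite model, two states are bisimilar iff they satisfy the same epistemic formulas [6]. So the epistemically definable subsets of a finite model are exactly the $\approx$-closed ones. It follows that the $\{i\}$-moves are the $\approx$-closed unions of $i$-classes, and that a $G$-move is an intersection of one such set for each $i\in G$.

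First we record two situations in which repetition is useless. The second is close to the reduction of coalition announcements in models with memory [5].

**Proposition 2.3.** *Write $S\varphi$ for $\langle G\rangle[A\setminus G]\varphi$, and let $k\ge1$. Then $S^k\varphi\leftrightarrow S\varphi$ is valid. Moreover, $\langle\![G]\!\rangle^k\varphi\leftrightarrow\langle\![G]\!\rangle\varphi$ holds in every finite model whose states have pairwise different valuations.*

*Proof.* For every group $H$, the formulas $[H]\psi\to\psi$ and $[H]\psi\to[H][H]\psi$ are valid [1]. Take $H=A\setminus G$. Then $SS\varphi$ implies $\langle G\rangle\langle G\rangle[H]\varphi$, which implies $S\varphi$. Conversely, $[H]\varphi$ implies $[H][H]\varphi$, and hence $[H]\langle G\rangle[H]\varphi$. So $S\varphi$ implies $SS\varphi$.

If all states have different valuations, then $\approx$ is the identity in every submodel. The $H$-moves of $M|Y$ are then exactly the sets $Y\cap Z$ with $Z$ an $H$-move of $M$. Thus $\langle\![G]\!\rangle$ and $S$ agree in $M$, and likewise in all its submodels. ∎

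**Definition 2.4** (Depth). The *depth* $d(\varphi)$ is defined as follows:

1. $d(p)=0$ and $d(\neg\varphi)=d(K_i\varphi)=d(\varphi)$;
2. $d(\psi\wedge\varphi)=d([\psi]\varphi)=\max\{d(\psi),d(\varphi)\}$;
3. $d(\Diamond\varphi)=d(\langle G\rangle\varphi)=d(\varphi)+1$;
4. $d(\langle\![G]\!\rangle\varphi)=d(\varphi)+2$.

Taking the maximum for $[\psi]\varphi$, rather than the sum as in [9], makes our lower bound stronger.

### 2.2 One Goal for Every Number of Rounds

Let $\emptyset\ne G\ne A$, and fix $a\in G$ and $b\notin G$. In the models of this subsection all other agents have the universal relation, so their true announcements change nothing. A formula $\langle\![G]\!\rangle^k\gamma$ then describes a game of $k$ rounds. In each round $a$ chooses some $a$-classes to delete, and $b$, who sees her choice, chooses some $b$-classes. Both choices must be definable in the position at the start of the round, and must spare the actual state. Agent $a$ wins if $\gamma$ holds at the end.

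Consider a quantified Boolean sentence
$$\Phi=\exists X_1\forall Y_1\dots\exists X_k\forall Y_k\,\theta,$$
where the blocks are non-empty and $\theta$ is a disjunction of *terms*, that is, conjunctions of literals. The variables in $X_j\cup Y_j$ have *level* $j$. Agent $a$ *owns* those in $X_j$, and $b$ owns those in $Y_j$. Let $v_1,\dots,v_N$ list all the variables in any order.

Informally, each variable has two flags, and its owner makes it true by deleting one of them. The two flags can be told apart only by a key that belongs to $a$. By deleting the key, $a$ sets a deadline for both players.

**Definition 2.5** (The model $M_\Phi$). The *nodes* are the variables, the terms, and two *twins* $v^0,v^1$ for each variable $v$. There are the following labelled *arrows* between nodes:

- $v_{x+1}\to v_x$ with label $\mathit{next}$, for $1\le x<N$;
- $v\to v^0$ and $v\to v^1$ with label $\mathit{twin}$;
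- $T\to v$ with label $\mathit{pos}$ if $v$ is a literal of the term $T$, and with label $\mathit{neg}$ if $\neg v$ is.

Each node $u$ has an $a$-class $u_a$ and a $b$-class $u_b$. There are also an $a$-class $h_a$, a $b$-class $h_b$, and $a$-classes $\kappa_1,\dots,\kappa_k$ called *keys*. The states are as follows.

| State | $a$-class | $b$-class | Atom |
|---|---|---|---|
| the actual state $w_0$ | $h_a$ | $h_b$ | none |
| the bond of a node $u$ | $u_a$ | $u_b$ | $\mathit{bond}$ |
| the first spoke of $u$ | $u_a$ | $h_b$ | $\mathit{spoke}$ |
| the second spoke of $u$ | $h_a$ | $u_b$ | $\mathit{spoke}$ |
| an arrow $u\to u'$ with label $\ell$ | $u_a$ | $u'_b$ | $\ell$ |
| the flag of $v^e$, if $a$ owns $v$ | a singleton | $v^e_b$ | $\mathit{flag}$ |
| the flag of $v^e$, if $b$ owns $v$ | $v^e_a$ | a singleton | $\mathit{flag}$ |
| a key state of $v^0$, for each $j\le\mathrm{level}(v)$ | $\kappa_j$ | $v^0_b$ | $\mathit{key}$ |

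In addition, $\mathit{term}$ holds at the bonds of terms, and $\mathit{var}_i$ holds at the bonds of the variables owned by $i\in\{a,b\}$.

We use the following abbreviations. The first is meant to be evaluated at $w_0$, and the others at bonds.
$$\begin{aligned}
\mathsf{Some}\,\varphi&:=\widehat K_b(\mathit{spoke}\wedge\widehat K_a(\mathit{bond}\wedge\varphi)),\\
\mathsf{some}_\ell\,\varphi&:=\widehat K_a(\ell\wedge\widehat K_b(\mathit{bond}\wedge\varphi)), &\mathsf{all}_\ell\,\varphi&:=\neg\mathsf{some}_\ell\neg\varphi,\\
\mathsf{flagged}&:=\widehat K_a\mathit{flag}\vee\widehat K_b\mathit{flag}, &\mathsf{one}&:=\mathsf{some}_{\mathit{twin}}\neg\mathsf{flagged}.
\end{aligned}$$
Next, let
$$\begin{aligned}
\mathsf{dam}_a&:=\widehat K_a(\mathit{spoke}\wedge K_b\neg\mathit{bond}),\\
\mathsf{dam}_b&:=\widehat K_b(\mathit{spoke}\wedge K_a\neg\mathit{bond}),\\
\mathsf{bare}_i&:=\mathsf{Some}(\mathit{var}_i\wedge\mathsf{all}_{\mathit{twin}}\neg\mathsf{flagged}),\\
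\mathsf{sat}&:=\mathsf{Some}(\mathit{term}\wedge\mathsf{all}_{\mathit{pos}}\mathsf{one}\wedge\mathsf{all}_{\mathit{neg}}\neg\mathsf{one}).
\end{aligned}$$
The goal is the epistemic formula
$$\gamma:=\neg\mathsf{dam}_a\wedge\bigl(\mathsf{dam}_b\vee(\neg\mathsf{bare}_a\wedge(\mathsf{bare}_b\vee\mathsf{sat}))\bigr).$$
It depends on neither $\Phi$ nor $k$.

We say that player $i$ has *cheated* if $i$ has deleted a class $u_i$ for some node $u$, or has deleted both flags of a variable that $i$ owns. A position is *clean* if nobody has cheated. A clean position differs from $M_\Phi$ only in that some keys are missing and some flags have been deleted by their owners. In such a position a variable has *value* 1 if one of its flags is missing, and value 0 otherwise.

**Lemma 2.6.** *If only $b$ has cheated, then $\gamma$ is true at $w_0$. If only $a$ has cheated, then $\gamma$ is false at $w_0$. In a clean position, $\gamma$ is true at $w_0$ iff the values of the variables satisfy $\theta$.*

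*Proof.* A state survives iff neither its $a$-class nor its $b$-class has been deleted. The classes $h_a$ and $h_b$ contain $w_0$ and are never deleted. So $\mathsf{dam}_a$ holds iff, for some node $u$, the class $u_a$ has been deleted and $u_b$ has not. The same holds for $\mathsf{dam}_b$ with the agents exchanged.

Suppose that $i$ is the only player who has cheated. If $i$ has deleted some $u_i$, then $\mathsf{dam}_i$ is true and the other $\mathsf{dam}$ formula is false. Otherwise all bonds, spokes and arrows survive, and flags have been removed only by their owners. Then both $\mathsf{dam}$ formulas are false, $\mathsf{bare}_i$ is true, and the other $\mathsf{bare}$ formula is false. In either case $\gamma$ holds iff $i=b$.

In a clean position all four formulas are false, and $\mathsf{one}$ holds at the bond of a variable iff its value is 1. So $\gamma$ reduces to $\mathsf{sat}$, which says that some term is satisfied. ∎

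In a clean position, a variable of level $j$ is *open* if one of $\kappa_1,\dots,\kappa_j$ is present, and *sealed* otherwise.

**Lemma 2.7.** *The following hold in every clean position.*

1. *Let $S$ be a set of open variables of value 0 owned by $i$. Then $i$ has a move that deletes exactly the flags of $v^0$ for $v\in S$. If $i=a$ and some key is present, she also has a move that deletes exactly these flags and the present key of least index.*
2. *Nobody can change the value of a sealed variable without cheating.*

*Proof.* (1) The bond of $v=v_x$ is the only state satisfying
$$\mathsf{name}_v:=(\mathit{var}_a\vee\mathit{var}_b)\wedge\mathsf{some}_{\mathit{next}}^{\,x-1}\top\wedge\neg\mathsf{some}_{\mathit{next}}^{\,x}\top.$$
If $v$ is open, then the bond of $v^0$ is the only state satisfying
$$\mathsf{keyed}_v:=\mathit{bond}\wedge\widehat K_b\mathit{key}\wedge\widehat K_b(\mathit{twin}\wedge\widehat K_a\mathsf{name}_v).$$
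So the flag of $v^0$ is defined by $\mathit{flag}\wedge(\widehat K_a\mathsf{keyed}_v\vee\widehat K_b\mathsf{keyed}_v)$. If $\kappa_j$ is the present key of least index and $v$ has level $j$, then $\mathit{key}\wedge\widehat K_b\mathsf{keyed}_v$ defines a single state, which lies in $\kappa_j$. Let $\delta$ be the disjunction of the relevant formulas. The announcement $K_i\neg\delta$ deletes exactly the $i$-classes that contain a $\delta$-state.

(2) A missing flag stays missing, so suppose that the sealed variable $v$ has both flags. No key state of $v^0$ is present. Hence exchanging the bonds, spokes, incoming arrows and flags of $v^0$ and $v^1$ is an automorphism of the position. The two flags are therefore bisimilar, and every move removes both or neither. Removing both requires cheating. ∎

**Proposition 2.8.** *$(M_\Phi,w_0)\models\langle\![G]\!\rangle^k\gamma$ iff $\Phi$ is true.*

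*Proof.* In both directions we give a strategy that never cheats, and that deletes nothing once the opponent has cheated. By Lemma 2.6, we need only consider plays in which nobody cheats.

Suppose that $\Phi$ is true, and fix a winning strategy for its existential player. In round $j$, agent $a$ deletes $\kappa_j$ and sets $X_j$ as that strategy prescribes, given the current values of the variables of lower level. At the start of round $j$ the present keys are $\kappa_j,\dots,\kappa_k$. By Lemma 2.7 her move is available, and the values of lower level are already final. So the final assignment agrees with the strategy and satisfies $\theta$.

Suppose that $\Phi$ is false, and fix a winning strategy for its universal player. For $0\le r<k$, let $j_r\ge0$ be the largest $j$ such that $a$ deletes all of $\kappa_1,\dots,\kappa_j$ in the first $r$ rounds. Let $j_k=k$. In round $r$, agent $b$ sees the move of $a$, and so knows $j_r$. He computes values for the blocks $Y_j$ with $j_{r-1}<j\le j_r$, in increasing order, by applying the strategy to the values that $X_1,\dots,X_j$ have after her move.

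These blocks $Y_j$ still have value 0, and they are open at the start of the round. Since his announcement is evaluated in that position, he can set them by Lemma 2.7. After the round, either all variables of level at most $j_r$ are sealed, or the game is over. So the values he used are final. The final assignment agrees with the strategy and falsifies $\theta$. ∎

**Corollary 2.9.** *Let $\emptyset\ne G\ne A$. For each $k\ge1$, deciding whether a finite pointed model satisfies $\langle\![G]\!\rangle^k\gamma$ is $\Sigma^p_{2k}$-complete. If $k$ is part of the input and is written in unary, the problem is PSPACE-complete.*

*Proof.* Truth of sentences of the form $\Phi$ is $\Sigma^p_{2k}$-complete for fixed $k$, and PSPACE-complete for unrestricted $k$ [17, 19]. The model $M_\Phi$ can be built in polynomial time. For the upper bounds, an alternating machine guesses the $2k$ joint moves. It can check that they are moves, since bisimilarity is computable in polynomial time. ∎

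### 2.3 Evaluating Formulas in a Divided Model

Corollary 2.9 yields inexpressibility only under assumptions about the polynomial hierarchy. To avoid them, we divide a model between two players, Left and Right, and count the bits that they must exchange to evaluate a formula.

**Definition 2.10** (Halves). Fix an atom $\mathit{left}$. A *half with $n$ ports* is a finite, possibly empty, model in which, for each agent $i$, some $i$-classes carry distinct labels from $\{1,\dots,n\}$. The labels are the *ports*. In a *left half* the atom $\mathit{left}$ is true everywhere, and in a *right half* it is false everywhere. The model $L\oplus R$ is the disjoint union of a left half $L$ and a right half $R$ in which, for each $i$, the $i$-classes with the same label are merged. A half is *small* if all its classes have at most eight states.

Restricting $L\oplus R$ amounts to restricting both halves. Restrictions of small halves are small.

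We use two-party protocols in the usual sense [12], one for each $n$. Left holds $L$, Right holds $R$, and private computation is free. The *cost* is the largest number of bits exchanged, as a function of $n$. This bound must hold for halves of every size.

**Definition 2.11** (Evaluators and verifiers). An *evaluator* for $\varphi$ is a deterministic protocol after which each player knows which of their own states satisfy $\varphi$ in $L\oplus R$.

A *verifier* for $\varphi$ is a protocol in which the players may make private guesses, and each ends by accepting or rejecting. One player, the *holder*, is also given a state $w$ of their own half, and both know who the holder is. There must be a run in which both accept iff $(L\oplus R,w)\models\varphi$.

Let $\exp_0(x)=x$ and $\exp_{d+1}(x)=2^{\exp_d(x)}$. A protocol is *$d$-bounded* if its cost is at most $\exp_d(q(n))$ for some polynomial $q$.

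Running a fixed number of $d$-bounded protocols is again $d$-bounded. A verifier of cost $c$ has fewer than $2^{c+1}$ transcripts. Whether a player *can accept with* a given transcript depends only on that player's input. An accepting run exists iff there is a transcript with which both can accept.

**Lemma 2.12.** *There is a 0-bounded deterministic protocol after which each player knows the restriction of the bisimilarity relation of $L\oplus R$ to their own half.*

*Proof.* See Appendix A. ∎

No left state is bisimilar to a right state. So, after running this protocol, the players can guess an arbitrary $\approx$-closed set, each guessing their own part. They can also guess an $\{i\}$-move. Each guesses a $\approx$-closed union of $i$-classes of their own half, and reports for every port whether its class is kept, deleted or absent. They reject if a port is kept on one side and deleted on the other. By doing this for every $i\in G$, they can guess exactly the $G$-moves of $L\oplus R$, at polynomial cost.

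**Proposition 2.13.** *The following hold over all halves, and also over small halves.*

1. *If $\varphi$ and $\psi$ have $d$-bounded evaluators, then so do $\neg\varphi$, $\varphi\wedge\psi$, $K_i\varphi$ and $[\psi]\varphi$.*
2. *A formula with a $d$-bounded evaluator has a $d$-bounded verifier. A formula with a $d$-bounded verifier has a $(d+1)$-bounded evaluator.*
3. *Let $\varphi$ and $\varphi'$ have $d$-bounded verifiers, and let $\psi$ have a $d$-bounded evaluator. Then $\varphi\wedge\varphi'$, $\varphi\vee\varphi'$, $\langle\psi\rangle\varphi$, $[\psi]\varphi$, $\Diamond\varphi$ and $\langle G\rangle\varphi$ have $d$-bounded verifiers. Over small halves, so do $K_i\varphi$ and $\widehat K_i\varphi$.*
4. *If $\varphi$ has a $d$-bounded verifier, then $\langle\![G]\!\rangle\neg\varphi$ has a $(d+1)$-bounded verifier.*

*Consequently, every formula of depth at most $d$ has a $d$-bounded evaluator.*

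*Proof.* (1) The Boolean cases are immediate. For $K_i\varphi$, the players evaluate $\varphi$ and report, for every port, whether $\varphi$ holds throughout their part of its $i$-class. For $[\psi]\varphi$, they evaluate $\psi$, restrict their halves, and evaluate $\varphi$.

(2) The first claim is immediate. For the second, let the verifier have cost $c$. Each player sends the set of transcripts with which they can accept when the other is the holder. This takes at most $2^{c+1}$ bits. Each player can then decide, for every one of their own states, whether an accepting run exists.

(3) For a conjunction the players run both verifiers, and for a disjunction the holder chooses one. For $\langle\psi\rangle\varphi$ and $[\psi]\varphi$ they evaluate $\psi$, and the holder reports whether $w$ satisfies it. If so, they verify $\varphi$ in the restricted halves. If not, they reject in the first case and accept in the second. For $\Diamond\varphi$ and $\langle G\rangle\varphi$ they guess a $\approx$-closed set or a $G$-move, respectively. The holder checks that it contains $w$, and they verify $\varphi$ in the restricted halves.

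For $K_i\varphi$ and $\widehat K_i\varphi$, the holder sends the port of the $i$-class of $w$, if it has one. Both report how many states of that class they hold. Over small halves there are at most sixteen. They verify $\varphi$ at all of these states, or at one of them, respectively.

(4) The players guess a $G$-move $Y\ni w$. Consider the following statement: there is an $(A\setminus G)$-move $Z\ni w$ of $L\oplus R$ such that $\varphi$ holds at $w$ in $(L\oplus R)|(Y\cap Z)$. Regard each player's part of $Y$ as part of their input. As in (3), the statement has a $d$-bounded protocol with guesses. As in (2), the other player sends the set of transcripts with which they can accept, and the holder decides the statement. The players accept iff it is false.

The last claim follows by induction on formulas. Atoms need no communication. For $\Diamond$ and $\langle G\rangle$ use (2), (3) and (2). For $\langle\![G]\!\rangle\varphi$, apply (2), (4) and (2), starting from an evaluator for $\neg\varphi$. ∎

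### 2.4 The Hierarchy of Rounds

We now need a property that requires much communication. We use the familiar method of comparing two long strings by comparing their addresses recursively (cf. [14, 15]).

Fix $m\ge1$. For $n\ge1$, let $U_0=\{0,1\}^n$, and let $U_{j+1}$ be the set of all functions $U_j\to\{0,1\}$. Thus $|U_m|=\exp_{m+1}(n)$.

**Lemma 2.14.** *Suppose that for every $n$ there are left halves $L_f$ and right halves $R_f$, for $f\in U_m$, with $O(n)$ ports and with a state $w_0\in L_f$, such that*
$$(L_f\oplus R_g,w_0)\models\chi\quad\text{iff}\quad f=g.$$
*Then $\chi$ has no $(m-1)$-bounded verifier. If these halves are small, it has none over small halves either.*

*Proof.* Take a verifier whose cost on these halves is $c$, and choose an accepting transcript for each pair $(L_f,R_f)$. If two different functions $f$ and $g$ had the same transcript, then both players could accept with it on $(L_f,R_g)$. So $2^{c+1}>|U_m|$, and hence $c\ge\exp_m(n)=\exp_{m-1}(2^n)$. For large $n$ this exceeds $\exp_{m-1}(q(n))$, for any polynomial $q$. ∎

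For $0\le j<m$, let $s_j$ and $t_j$ be tuples of Boolean variables whose assignments are the elements of $U_j$, and let $c_j$ be one further variable. The tuples $s_0$ and $t_0$ are the same, and all other variables are distinct. Let $V_j$ consist of $c_j$ and the variables of $s_j$ and $t_j$. Given $f,g\in U_m$, let $s_m$ and $t_m$ be the constants $f$ and $g$. Consider the Boolean conditions
$$\lambda_j:\ s_{j+1}(s_j)=c_j,\qquad\qquad\rho_j:\ t_{j+1}(t_j)\ne c_j,$$
and define
$$D_0:=\bot,\qquad D_{j+1}:=\exists V_j\,(\lambda_j\wedge\rho_j\wedge\neg D_j).\tag{1}$$
Two functions differ iff they take different values at equal arguments. So, by induction, $D_j$ holds iff $s_j\ne t_j$. In particular, $D_m$ is true iff $f\ne g$. Observe that no $\lambda_j$ depends on $g$, and no $\rho_j$ depends on $f$.

**Theorem 2.15.** *Let $\emptyset\ne G\ne A$ and $k\ge1$. No formula of depth less than $2k$ is equivalent to $\langle\![G]\!\rangle^k\gamma$ on finite models. This holds even for the finite models in which all but twelve fixed atoms are false everywhere.*

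*Proof.* Let $m=2k$, and put $\mu_0=\bot$ and $\mu_{j+1}=\lambda_j\wedge\rho_j\wedge\neg\mu_j$. The prenex form of $D_m$ is
$$\exists V_{m-1}\forall V_{m-2}\dots\exists V_1\forall V_0\ \mu_m.$$
Take new variables $z_0,\dots,z_{m-1}$. Let $\theta^L$ be a disjunctive normal form of $\bigvee_j\neg(z_j\leftrightarrow\lambda_j)$. Let $\theta^R$ be a disjunctive normal form of the result of replacing each $\lambda_j$ by $z_j$ in $\mu_m$. Then $\mu_m$ is equivalent to $\forall z_0\dots z_{m-1}(\theta^L\vee\theta^R)$. By adding the $z_j$ to the last block, we obtain a sentence $\Phi_{f,g}$ of the form required in Section 2.2. It is true iff $f\ne g$. Moreover, $\theta^L$ does not depend on $g$, and $\theta^R$ does not depend on $f$.

We divide $M_{\Phi_{f,g}}$ as follows. The *right* nodes are the variables of $t_1,\dots,t_{m-1}$, their twins, and the terms of $\theta^R$. All other nodes are *left*, and a term that occurs in both $\theta^L$ and $\theta^R$ has a node on each side. In the list $v_1,\dots,v_N$, the left variables come first. The state $w_0$ is on the left. An arrow is on the side of its source, and every other state is on the side of its node.

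Make the atom $\mathit{left}$ true at the left states. This is the twelfth atom. The automorphisms used in Lemma 2.7 preserve it, so Proposition 2.8 remains true.

Only the following classes can meet both sides:

- $h_a$, $h_b$, the $k$ keys, and the single class of each remaining agent;
- $v_b$, where $v$ is a variable of $s_0$, or some $c_j$, or some $z_j$;
- $v_b$, where $v$ is the last left variable in the list.

Label these classes in a way that does not depend on $f$ or $g$. The model is then $L_f\oplus R_g$ with $O(n)$ ports, where $L_f$ depends only on $f$ and $R_g$ only on $g$. By Proposition 2.8, it satisfies $\langle\![G]\!\rangle^k\gamma$ at $w_0$ iff $f\ne g$.

Suppose that $\varphi$ has depth at most $m-1$ and agrees with $\langle\![G]\!\rangle^k\gamma$ on these models. By Proposition 2.13, $\neg\varphi$ has an $(m-1)$-bounded verifier. This contradicts Lemma 2.14. ∎

The bound is exact, since $\langle\![G]\!\rangle^k\gamma$ has depth $2k$. In particular, $k+1$ rounds cannot be replaced by $k$ rounds, even with other coalitions, another epistemic goal, and epistemic tests between the rounds.

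The theorem also holds if the competing formula may use common and distributed knowledge at no cost in depth, provided that the quantifiers keep their range. It suffices to extend Proposition 2.13(1). For common knowledge of $\varphi$ in a group $H$, each player reports which labelled classes of agents in $H$ are connected by $H$-paths within their half, and which are so connected to a state refuting $\varphi$. For distributed knowledge, each reports, for every choice of one port per agent in $H$, whether $\varphi$ holds throughout their part of the intersection. Both reports have polynomial length.

### 2.5 The Alternation Hierarchy

Depth counts every nested quantifier. We now count only alternations, so that a formula such as $\Diamond K_a\Diamond K_b\Diamond p$ lies on the first level, however long it is. In the next definition we ignore double negations and read $\langle\![A]\!\rangle$ as $\langle A\rangle$.

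**Definition 2.16** (Alternation classes). Let $\mathcal B_0$ be the set of formulas without quantifiers. For $d\ge0$, let $\Sigma_{d+1}$ be the least set that

1. contains $\mathcal B_d$;
2. contains $\langle\![G]\!\rangle\neg\varphi$ for all $G\subseteq A$ and $\varphi\in\Sigma_d$, if $d\ge1$;
3. is closed under $\wedge$, $\vee$, $K_i$, $\widehat K_i$, $\Diamond$ and $\langle G\rangle$, and under $\langle\psi\rangle$ and $[\psi]$ for $\psi\in\mathcal B_d$.

Let $\mathcal B_{d+1}$ be the least set that contains $\Sigma_{d+1}$ and contains $\neg\varphi$, $\varphi\wedge\psi$, $K_i\varphi$ and $[\psi]\varphi$ whenever it contains $\varphi$ and $\psi$.

By Proposition 2.13 and induction on $d$, the following holds over small halves:
$$\text{formulas in }\mathcal B_d\text{ have }d\text{-bounded evaluators, and formulas in }\Sigma_{d+1}\text{ have }d\text{-bounded verifiers.}\tag{2}$$

The halves of Section 2.4 are not small, since they use the large classes $h_a$ and $h_b$ to inspect the whole model. We replace these classes by two long parallel paths, which we call rails. The rails differ only at their far end. A public announcement cuts both of them wherever something is wrong, so their near ends remain distinguishable iff nothing is wrong anywhere. That a quantifier can detect an arbitrarily distant asymmetry goes back to an argument of Kooi (see [7, Section 3.3]).

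Fix $m\ge1$ and $f,g\in U_m$. First we put (1) into a sparse form. Using fresh existentially quantified variables, write each $\lambda_j$ and each $\rho_j$ as a conjunction of clauses with at most three literals. Within each of these conjunctions, replace the occurrences of each variable $v$ by distinct fresh copies $v^{(1)},\dots,v^{(r)}$, and add the cycle of implications $v\to v^{(1)}\to\dots\to v^{(r)}\to v$, as in [18]. We take at least one copy of every variable of the condition, even if it has no occurrence.

Call the results $\lambda'_j$ and $\rho'_j$, and add their fresh variables to $V_j$. Then (1) holds with $\lambda'_j\wedge\rho'_j$ in place of $\lambda_j\wedge\rho_j$. An original variable belongs to two of the conditions and occurs exactly twice in each. A fresh variable occurs at most three times. The variables in $V_j$ and the clauses of $\lambda'_j\wedge\rho'_j$ have *level* $j$.

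The *right* variables are those of $t_1,\dots,t_{m-1}$ and the fresh variables of the $\rho'_j$. The *right* clauses are those of the $\rho'_j$. All other variables and clauses are *left*. Number the variables and clauses together as $1,\dots,N$, with the left ones first. The model $M_{f,g}$ has a state $w_0$ and the following further states.

- Each $x\le N$ has a *cell*, which is a $b$-class. It contains two *taps*, $\mathit{tap}^0_x$ and $\mathit{tap}^1_x$. If $x$ is a variable, its cell also contains two *flags*, numbered 0 and 1.
- Each occurrence of a variable in a clause gives two *sockets*, one in the cell of the variable and one in the cell of the clause. These two sockets form an $a$-class.
- Each $x\le N$ has four *rail states*, $\mathit{in}^e_x$ and $\mathit{out}^e_x$ for $e\in\{0,1\}$. The sets $\{\mathit{in}^e_x,\mathit{tap}^e_x,\mathit{out}^e_x\}$ are $a$-classes. The sets $\{w_0,\mathit{in}^0_1,\mathit{in}^1_1\}$ and $\{\mathit{out}^e_x,\mathit{in}^e_{x+1}\}$, for $x<N$, are $b$-classes.

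All remaining classes of $a$ and $b$ are singletons, and the other agents have the same relation as $a$. A cell has at most four sockets, so every class has at most eight states.

The atom $\mathit{root}$ holds at $w_0$, the atoms $\mathit{in}$ and $\mathit{out}$ hold at the corresponding rail states, and $\mathit{pin}$ holds at $\mathit{out}^0_N$ only. The atom $\mathit{left}$ holds at $w_0$ and at the cells and rail states of left variables and clauses. All other atoms are false outside the cells.

The atom $\mathit{cell}$ holds throughout the cells. Atoms $\mathit{tap}_e$, $\mathit{flag}_e$ and $\mathit{sock}_1,\dots,\mathit{sock}_4$ identify each state within its cell. A socket of a clause satisfies $\mathit{sign}_e$ if the value $e$ makes its literal true. Finally, atoms that are constant on each cell record its level, its number of sockets, and whether it belongs to a variable or a clause. The set of atoms used is finite and depends only on $m$.

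Let $0\le j<m$. In a submodel of $M_{f,g}$, we call $x$ *$j$-good* if the following conditions hold.

1. All taps, sockets and rail states of $x$ are present.
2. If $x$ is a variable of level less than $j$, then both its flags are present. If it is a variable of level at least $j$, then exactly one is present.
3. If $x$ is a clause of level $j$, then $\bigvee_e\widehat K_b(\mathit{sign}_e\wedge\widehat K_a\widehat K_b\mathit{flag}_e)$ holds in its cell.

There is an epistemic formula $\mathsf{ok}_j$, depending only on $m$ and $j$, that holds at a surviving state of the cell of $x$ iff $x$ is $j$-good. Indeed, the valuation of that state tells which conditions apply. Sockets and flags are tested by $\widehat K_b\mathit{sock}_r$ and $\widehat K_b\mathit{flag}_e$. Taps and rail states are tested by $\widehat K_b(\mathit{tap}_e\wedge\widehat K_a\mathit{in}\wedge\widehat K_a\mathit{out})$.

Let $Q$ be either $\Diamond$ or $\langle A\rangle$, and define
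$$\begin{aligned}
\mathsf{keep}_j&:=\mathit{root}\vee\bigl((\mathit{in}\vee\mathit{out})\wedge\widehat K_a(\mathit{cell}\wedge\mathsf{ok}_j)\bigr),\\
\mathsf{split}&:=\widehat K_b(\mathit{in}\wedge\widehat K_a\mathit{out})\wedge\widehat K_b(\mathit{in}\wedge\neg\widehat K_a\mathit{out}),\\
\mathsf{legal}_j&:=\langle\mathsf{keep}_j\rangle\,Q\,\mathsf{split}.
\end{aligned}$$
Note that $\mathsf{legal}_j\in\Sigma_1$. We also write $\mathsf{step}\,\varphi$ for $\widehat K_b(\mathit{in}\wedge\widehat K_a(\mathit{out}\wedge\varphi))$. In a submodel that contains all rail states, the formula $\delta_x:=\mathit{out}\wedge\mathsf{step}^{N-x}\mathit{pin}$ holds at $\mathit{out}^0_x$ and nowhere else.

**Lemma 2.17.** *In every submodel of $M_{f,g}$ that contains $w_0$, the formula $\mathsf{legal}_j$ holds at $w_0$ iff every $x\le N$ is $j$-good.*

*Proof.* The announcement of $\mathsf{keep}_j$ leaves $w_0$ and all four rail states of each $j$-good $x$, and nothing else.

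Suppose that every $x$ is $j$-good. Then both rails are complete. The epistemic formula $K_b\neg\delta_1$ deletes just the $b$-class $\{\mathit{out}^0_1,\mathit{in}^0_2\}$, and this makes $\mathsf{split}$ true at $w_0$. It is a witness for either choice of $Q$.

Otherwise, let $x$ be the first one that is not $j$-good. After the announcement, the connected component of $w_0$ consists of $w_0$ and the rail states of $1,\dots,x-1$. It does not contain the $\mathit{pin}$-state. So exchanging the two rails within this component is an automorphism, and every definable set is invariant under it. Hence no further announcement makes $\mathsf{split}$ true at $w_0$. ∎

**Theorem 2.18.** *Let $|A|\ge2$ and $m\ge1$, and let $Q$ be $\Diamond$, $\langle A\rangle$ or $\langle\![A]\!\rangle$. There is a formula $\Psi_m\in\Sigma_m$, whose only quantifier is $Q$, such that $\neg\Psi_m$ is not equivalent to any formula of $\Sigma_m$ on finite models. This holds even for finite models whose classes have at most eight states. Consequently, in each of **APAL**, **GAL** and **CAL**, the formulas of $\Sigma_{m+1}$ are strictly more expressive on finite models than those of $\Sigma_m$.*

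*Proof.* Since $\langle\![A]\!\rangle$ is $\langle A\rangle$, it is enough to consider the first two choices of $Q$. Define
$$\Psi_0:=\bot,\qquad\Psi_{j+1}:=Q(\mathsf{legal}_j\wedge\neg\Psi_j)\quad(0\le j<m).$$
By induction, $\Psi_j\in\Sigma_j$ for $j\ge1$. These formulas do not depend on $n$, $f$ or $g$.

A *stage-$j$ model* is obtained from $M_{f,g}$ by deleting exactly one flag of each variable of level at least $j$, and nothing else. It assigns to each such variable the number of its remaining flag. The clauses of level $j$ contain only variables of levels $j$ and $j+1$. So, by Lemma 2.17, a submodel satisfies $\mathsf{legal}_j$ at $w_0$ iff it is a stage-$j$ model whose assignment satisfies $\lambda'_j\wedge\rho'_j$.

We claim that a stage-$j$ model satisfies $\Psi_j$ at $w_0$ iff its assignment satisfies $D_j$. This is clear for $j=0$. Consider a stage-$(j+1)$ model. The stage-$j$ models contained in it correspond exactly to the extensions of its assignment to $V_j$. Each of them can be reached by an announcement of $a$, because every flag is a singleton $a$-class, and flag $e$ of $x$ is defined by
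$$\mathit{flag}_e\wedge\widehat K_b(\mathit{tap}_0\wedge\widehat K_a\delta_x).$$
Every other outcome of $Q$ refutes $\mathsf{legal}_j$. By the induction hypothesis, $\Psi_{j+1}$ therefore holds iff some extension satisfies $\lambda'_j\wedge\rho'_j\wedge\neg D_j$. This proves the claim.

The only stage-$m$ model is $M_{f,g}$ itself. Hence $(M_{f,g},w_0)\models\neg\Psi_m$ iff $f=g$.

Divide $M_{f,g}$ according to the atom $\mathit{left}$. Two $b$-classes meet both sides, one on each rail. The $a$-classes that meet both sides come from the occurrences in right clauses of the variables of $s_0$ and of $c_0,\dots,c_{m-1}$. Each of these $n+m$ variables has exactly two such occurrences, whatever $g$ is. The remaining agents have the same classes as $a$. So $M_{f,g}=L_f\oplus R_g$ for small halves with $O(n)$ ports, where $L_f$ depends only on $f$ and $R_g$ only on $g$.

By (2), every formula of $\Sigma_m$ has an $(m-1)$-bounded verifier over small halves. By Lemma 2.14, no such formula agrees with $\neg\Psi_m$ on all these models. The last statement follows because $\neg\Psi_m\in\mathcal B_m\subseteq\Sigma_{m+1}$. ∎

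## 3 Conclusion

The sequential operator $\langle G\rangle[A\setminus G]$ gains nothing from repetition. For $\emptyset\ne G\ne A$, each repetition of the simultaneous operator $\langle\![G]\!\rangle$ climbs two levels of the polynomial hierarchy and yields a property that no formula of smaller depth expresses. One fixed epistemic goal witnesses this for all numbers of rounds. By Proposition 2.3, the effect disappears on finite models in which facts alone distinguish all states. The same method of lower bounds shows that, with at least two agents, the alternation hierarchies of **APAL**, **GAL** and **CAL** are strict on finite models.

Some questions remain. Theorem 2.15 uses twelve atoms, and the number of atoms in Theorem 2.18 grows with $m$. We do not know whether a single atom suffices, since Lemma 2.12 relies on an atom that separates the halves. We also do not know whether Theorem 2.18 survives if the classes $\Sigma_m$ are closed under common knowledge, because a verifier would then have to visit unboundedly many states.

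## A Computing Bisimilarity in a Divided Model

*Proof of Lemma 2.12.* Let $H$ be a half. For $u\in\{0,\dots,n\}$, let $H_i(u)$ be its $i$-class with label $u$. This set is empty if there is no such class, and in particular if $u=0$. For $w\in H$, let $\mathrm{port}_i(w)$ be the label of the $i$-class of $w$, or 0 if it has none. Thus the $i$-class of $w\in L$ in $L\oplus R$ is the union of its $i$-class in $L$ and $R_i(\mathrm{port}_i(w))$, and symmetrically for $w\in R$.

A *profile* is a tuple $E=(E_i)_{i\in A}$ of equivalence relations on $\{0,\dots,n\}$. Let $B_H(E)$ be the largest bisimulation on $H$ that relates $w$ and $w'$ only if $\mathrm{port}_i(w)\mathrel{E_i}\mathrm{port}_i(w')$ for all $i$. It is an equivalence relation. Let $\pi_H(E)$ be the profile whose $i$th component relates $u$ and $u'$ iff $H_i(u)$ and $H_i(u')$ meet the same classes of $B_H(E)$. Both $B_H$ and $\pi_H$ are monotone with respect to inclusion.

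The players start with profiles $E^L$ and $E^R$ all of whose components are universal. They repeat the update
$$(E^L,E^R):=(\pi_L(E^R),\pi_R(E^L))$$
until nothing changes. In each step Left computes and sends the first component, and Right the second. By monotonicity the profiles only become finer. So there are $O(n)$ steps, each of $O(n^2)$ bits. We claim that at the end
$$\approx\ =\ B_L(E^R)\cup B_R(E^L).$$

First, the right-hand side is a bisimulation on $L\oplus R$. Suppose that $B_L(E^R)$ relates $w$ and $w'$. They have the same valuation, and the left parts of their $i$-classes are matched by $B_L(E^R)$. Their ports are related by $E^R_i$, and $E^R=\pi_R(E^L)$. So the right parts of their $i$-classes are matched by $B_R(E^L)$. The case of right states is symmetric.

For the converse, we show that the following invariant holds at every step: for $H\in\{L,R\}$, the relation $E^H_i$ relates $u$ and $u'$ whenever $H_i(u)$ and $H_i(u')$ meet the same $\approx$-classes. This is true at the start. Suppose that it is true at some step.

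Because of the atom $\mathit{left}$, the relation $\approx$ never relates states on different sides. So its restriction to $L$ is a bisimulation on $L$. For the same reason, if $w\approx w'$ in $L$, then the right parts of their $i$-classes meet the same $\approx$-classes. By the invariant, their ports are related by $E^R_i$. Hence the restriction of $\approx$ to $L$ is contained in $B_L(E^R)$. Symmetrically, its restriction to $R$ is contained in $B_R(E^L)$.

These two inclusions imply the invariant for the next step. At the last step they give the converse inclusion of the claim. Since Left can compute $B_L(E^R)$ and Right can compute $B_R(E^L)$, the lemma follows. ∎
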